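# Minimax Covariance Determinant Estimation Under Small-Entropy Contamination

Claude

*Autonomous unpublished manuscript*

***Abstract*—**We observe $N$ independent samples of an $M$-dimensional complex Gaussian vector plus an independent contamination whose second-order Rényi entropy is at most $h$. For large $N\ge M^4$ and $h\le c_0\log N$, with $c_0$ an absolute constant, the minimax error for the log-determinant of the Gaussian covariance is shown to be of order
$$\sqrt{\frac MN}+\log\Big(1+\frac{e^h-1}{L}\Big)+\frac{h(1+h)\sqrt M}{L^{3/2}},\qquad L=\log(e+Nh^2).$$
A single estimator attains this rate without knowing $h$. When $M=o(\log N)$ and $h\to0$ more slowly than any power of $N$, the minimax error is asymptotic to $h/(2\log N)$. An estimator that uses $h$ attains this constant and is also efficient on clean data. No fast algorithm is claimed.

***Index Terms*—**Rényi entropy, collision probability, log-determinant, kernel methods, minimax estimation, Cramér-Rao Bound (CRB).

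## I. INTRODUCTION

Many multichannel detectors depend on a covariance matrix through its determinant, and one impulsive outlier can make the sample determinant arbitrarily large. De Cabrera, Riba and Vázquez [1] proposed to infer the determinant from the Information Potential (IP), the integral of the squared density. Their analysis treats the scalar case; see [2] for coherence estimation. They show that an additive contamination of collision probability $e^{-h}$ shifts the logarithm of the IP by at most $h$, however large the outliers are. The price on clean data is an asymptotic variance of up to $4/3$ times the CRB. The shift does not decrease with the data size.

Consistent methods are known in related settings. For real scalar data with a fraction $\varepsilon<1/2$ of shifted samples, the minimax relative error for the variance is of order $N^{-1/2}+\varepsilon/\log(e+N\varepsilon^2)$, by Comminges et al. [3] and Kotekal and Gao [4]. Logarithmic rates are also known for a variance [5], and for a sparse covariance matrix [6], when the characteristic function of the contamination obeys a lower bound. Small entropy does not imply such a bound. Without contamination, the rate for the log-determinant is $\sqrt{M/N}$ [7]. These results leave open how the error for a determinant depends on the dimension and on the entropy.

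This paper determines both dependences up to constants, for large $N\ge M^4$ and $h\le c_0\log N$. The contamination needs no moments, and it may affect most of the samples. For fixed $M$ and $h$, the error $h$ of [1] is reduced to order $1/\log N$. For fixed $h>0$, the dimension does not affect this order until it reaches $\log N$, and consistency is lost when it reaches $\log^3N$.

Three ideas are borrowed.

- Maximizing a functional over a confidence neighborhood goes back to Donoho [8]. Kim and Sen [9] apply it to the largest Gaussian factor of a scalar law.
- Chebyshev polynomials of empirical Laplace transforms, with lower bounds by moment matching, were used by Carpentier et al. [10] for a scalar location under one-sided shifts. The exponent $3/2$ already appears there.
- Lower bounds that match characteristic functions on an interval appear in [3]–[6].

## II. INFORMATION POTENTIAL EXTRAPOLATION

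Let $x_1,\dots,x_N\in\mathbb C^M$ be i.i.d. with law $P_{\Sigma,Q}=\mathcal{CN}(0,\Sigma)*Q$, where $\Sigma\succ0$. The contamination law $Q$ absorbs the unknown mean, and *nominal conditions* means that $Q$ is a point mass. The only assumption on $Q$ is
$$\mathrm{Col}(Q)=\sum_c Q(\{c\})^2\ge e^{-h}.\tag{1}$$
In particular, the heaviest atom of $Q$ has mass at least $e^{-h}$. The target is $\theta=\log|\Sigma|$. Fix $\alpha\in(0,1/4]$ and define the minimax error
$$\mathcal R=\inf\big\{t:\ \text{some }\hat\theta\text{ has }\Pr(|\hat\theta-\theta|>t)\le\alpha\text{ for all }(\Sigma,Q)\text{ obeying (1)}\big\}.\tag{2}$$
Unless indicated otherwise, constants $C$ and those implied by $\lesssim,\asymp,O(\cdot)$ depend at most on $\alpha$. We write $\|A\|$ and $\|A\|_1$ for the operator and trace norms.

For $0\le\zeta\le1/2$, consider the Gaussian kernel on $\mathbb C^r$
$$K_\zeta(x)=(1-\zeta)^{-r}\exp\Big(-\frac{\zeta\|x\|^2}{1-\zeta}\Big).\tag{3}$$
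If $x\sim\mathcal{CN}(y,I+A)$, then (Appendix VI-1)
$$EK_\zeta(x)=|I+\zeta A|^{-1}\exp\big(-\zeta y^H(I+\zeta A)^{-1}y\big),\tag{4}$$
$$EK_\zeta^2(x)\le(1-\zeta^2)^{-r}\Big|I+\frac{2\zeta}{1+\zeta}A\Big|^{-1}.\tag{5}$$
We use $n$ bandwidths at once, namely $\zeta=k\beta(n,r)$ for $1\le k\le n$, where
$$\beta(n,r)=\frac1{2\sqrt{n(n+r)}}.\tag{6}$$
For these values, $(1-\zeta^2)^{-r}\le e^{4r\zeta^2/3}\le e^{n/3}$. When $A=0$, linear combinations of the kernels estimate polynomials in $e^{-\beta\|y\|^2}$ without bias. The next lemma gives a polynomial with a narrow peak at $y=0$ (Appendix VI-2).

**Lemma 1.** For each integer $m\ge2$ there is a polynomial $p_m$ of degree $2m-1$ with $0\le p_m(v)\le v$ on $[0,1]$ and
$$p_m(1)=1,\qquad p_m'(1)\ge m^2/2,\qquad p_m(e^{-s})\le(1+m^2s/4)^{-2}\quad(s\ge0).\tag{7}$$
Also, if $n\ge4$, $\deg p\le n$ and $|p|\le1$ on $[0,1]$, the absolute values of the coefficients of $p$ sum to at most $8^n$.

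Let $d(P,P')$ be the supremum of $|P(E)-P'(E)|$ over the sets $E=\{x:\|Bx-b\|^2\le t\}$. These sets are defined by signs of functions in a real vector space of dimension $(M+1)^2$, so their Vapnik–Chervonenkis dimension is at most $(M+1)^2$. By the standard bound for such classes [11], the empirical law $\hat P$ of the first $\lfloor N/2\rfloor$ samples from any $P$ satisfies
$$E\,d(\hat P,P)\lesssim M/\sqrt N.\tag{8}$$

To compare two models, take $P_j=P_{\Sigma_j,Q_j}$, $j=0,1$, where $Q_0$ obeys (1) and $Q_1$ is **arbitrary**. Let $1+a_1,\dots,1+a_M$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. Select any $r\ge1$ of the positive $a_j$ and put them in a diagonal matrix $A$. Choose $B$ with $B\Sigma_0B^H=I_r$ and $B\Sigma_1B^H=I_r+A$, and let $c$ be a heaviest atom of $Q_0$.

The map $x\mapsto B(x-c)$ sends $P_0$ and $P_1$ to the laws of $y_0+g$ and $y_1+w+g$. Here the summands are independent, $g\sim\mathcal{CN}(0,I_r)$, $w\sim\mathcal{CN}(0,A)$, and $\Pr(y_0=0)\ge e^{-h}$. We call this a *reduction* of $(P_0,P_1)$.

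**Lemma 2.** Suppose $d(P_0,P_1)\le\eta$. Every reduction has the following properties, where $n\ge4$ and $\beta=\beta(n,r)$.

(a) If $\deg p\le n$ and $|p|\le1$ on $[0,1]$, then
$$\big|Ep(e^{-\beta\|y_0\|^2})-Ep(e^{-\beta\|y_1+w\|^2})\big|\le2\cdot10^n\sqrt\eta.$$

(b) If $m\ge2$ and $q\ge1$ are integers with $2mq\le n$, $\lambda=m^2\beta/4$, and $S\sim\mathrm{Gamma}(2q,1)$, then
$$E|I+S\lambda A|^{-1}\ge e^{-h}-2\cdot10^n\sqrt\eta.$$

(c) If $Q_0$ is a point mass and $\eta$ is below an absolute constant, then $\operatorname{tr}A\lesssim\sqrt r\,\eta$.

The proof is in Appendix VI-3.

## III. COVARIANCE DETERMINANT ESTIMATION

The estimator looks for the largest Gaussian factor compatible with the data.

First choose a nonsingular pilot law $\mathcal{CN}(\tilde c,\tilde\Sigma)$ that minimizes $d(\cdot,\hat P)$ among Gaussian laws, to within $1/N$. Split the unused samples into $\lfloor N/4\rfloor$ disjoint pairs $(x,x')$ and form
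$$z=\tilde\Sigma^{-1/2}(x-x')/\sqrt2.$$
Let $\hat U_\zeta$ be the average of $K_\zeta(z)$ over these pairs.

For a candidate $(\Sigma',Q')$, with $Q'$ unrestricted, let $E'$ denote expectation under that candidate with $\tilde\Sigma$ held fixed. Call the candidate *admissible* if
$$d(P_{\Sigma',Q'},\hat P)\le\kappa M/\sqrt N\tag{9}$$
and, for all $n\ge4$, $1\le k\le n$ and $\zeta=k\beta(n,M)$,
$$|\hat U_\zeta-E'K_\zeta(z)|\le\kappa\,2^n\sqrt{E'K_\zeta^2(z)/N}.\tag{10}$$
By (8) and the inequalities of Markov and Chebyshev, the true pair fails to be admissible with probability at most $C/\kappa+C\kappa^{-2}\sum_n n4^{-n}$, with $C$ absolute. Fix $\kappa$ so that this is at most $\alpha/2$, and put
$$\bar\theta=\sup\{\log|\Sigma'|:(\Sigma',Q')\text{ admissible}\}.\tag{11}$$
If the supremum is not finite, set $\bar\theta=0$.

Let $\hat\Sigma_S$ be the sample covariance and $\hat\theta_S=\log|\hat\Sigma_S|$. The final estimate $\hat\theta$ is the point nearest to $\hat\theta_S$ in the interval $\bar\theta\pm\kappa'\sqrt{M/N}$. The constant $\kappa'$ depends only on $\alpha$.

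## IV. PERFORMANCE ANALYSIS

### A. Minimax robustness

With $L=\log(e+Nh^2)$, define
$$\rho=\sqrt{\frac MN}+\log\Big(1+\frac{e^h-1}{L}\Big)+\frac{h(1+h)\sqrt M}{L^{3/2}}.\tag{12}$$

**Theorem 1.** There are an absolute constant $c_0>0$ and constants $C,N_0$ depending only on $\alpha$ such that, if $N\ge\max(N_0,M^4)$ and $0\le h\le c_0\log N$, then
$$\rho/C\le\mathcal R\le C\rho.$$
The upper bound is attained by $\hat\theta$, which does not depend on $h$. In nominal conditions, $\hat\theta=\hat\theta_S$ with probability at least $1-\alpha$.

The upper bound is proved in Appendices VI-4 and VI-5, and the lower bound in Appendices VI-6 and VI-7.

### B. Threshold effects

For fixed $h>0$ and $N\ge M^4$, Theorem 1 gives, with constants now depending also on $h$,
$$\mathcal R\asymp\begin{cases}1/\log N,&M\le\log N,\\ \sqrt M/\log^{3/2}N,&M\ge\log N.\end{cases}$$
Thus the first $\log N$ dimensions together cost no more, in order, than one. Once $M\gg\log^3N$, every estimator has worst-case error much larger than the IP shift $h$.

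**Corollary.** Let $M$ and $h$ vary arbitrarily with $N$, with $h$ bounded away from zero. Then $\mathcal R\to0$ if and only if
$$e^h=o(\log N)\qquad\text{and}\qquad Mh^4=o(\log^3N).$$

Sufficiency follows from Theorem 1. For necessity, apply its lower bound at $\min(M,\lfloor N^{1/4}\rfloor)$ and $\min(h,c_0\log N)$. The two-point constructions behind that bound remain valid when $h$ is increased or independent $\mathcal{CN}(0,1)$ coordinates are appended.

### C. Asymptotic performance and CRB

In nominal conditions, $(N-1)^M|\hat\Sigma_S|/|\Sigma|$ is a product of independent Gamma variables of shapes $N-1,\dots,N-M$. The logarithm of a Gamma variable of shape $k$ has mean $\log k+O(1/k)$ and variance $1/k+O(1/k^2)$. Hence, for $N\ge M^4$,
$$E(\hat\theta_S-\theta)^2=(1+o(1))M/N,\tag{13}$$
where $M/N$ is the CRB. Also $\sqrt{N/M}(\hat\theta_S-\theta)$ is asymptotically standard normal.

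**Theorem 2.** Suppose $M=o(\log N)$, $h\to0$ and $\log(1/h)=o(\log N)$. Then
$$\mathcal R=(1+o(1))\frac{h}{2\log N}.$$
This is attained by an estimator that uses $h$ and that, in nominal conditions, equals $\hat\theta_S$ with probability tending to one.

In this regime, optimal robustness costs nothing in the limiting distribution on clean data. The proof is in Appendices VI-8 and VI-9.

## V. CONCLUSIONS

For large $N\ge M^4$ and $h\le c_0\log N$, the rate (12) is the best possible accuracy for the log-determinant under small-entropy additive contamination. It is attained without knowledge of the entropy. The rate outside this range, the exact constant at fixed $h$, and an efficient implementation of (11) are not settled here.

## VI. APPENDICES

Throughout, $N$ is large and $c_0\le1/16$ is a sufficiently small absolute constant.

### 1) Proof of (4) and (5)

For $x\sim\mathcal{CN}(y,\Gamma)$ and $t\ge0$, completing the square gives
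$$Ee^{-t\|x\|^2}=|I+t\Gamma|^{-1}e^{-ty^H(I+t\Gamma)^{-1}y}\le|I+t\Gamma|^{-1}.\tag{14}$$
Take $\Gamma=I+A$, with $t=\zeta/(1-\zeta)$ for (4) and $t=2\zeta/(1-\zeta)$ for (5).

### 2) Proof of Lemma 1

For $v=\cos^2\phi$, $0\le\phi\le\pi/2$, define the Jackson-type polynomial
$$p_m(v)=v\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^4.$$
It has degree $2m-1$, and $p_m(1)=1$. We claim that
$$m^2\csc^2m\phi\ge\csc^2\phi+m^2/4.$$
For $\phi\ge\pi/m$ this follows from $\csc^2\phi\le m^2/4$. Otherwise use the identity $m^2\csc^2m\phi=\sum_{k=0}^{m-1}\csc^2(\phi+k\pi/m)$. The sum over $k\ge1$ is even and convex on $|\phi|<\pi/m$. It is therefore at least its value at zero, which is $(m^2-1)/3\ge m^2/4$.

The claim gives $p_m(v)\le v\,(1+m^2(1-v)/4)^{-2}$. Put $v=e^{-s}$ and use $e^{s/2}(1-e^{-s})\ge s$ to obtain the last inequality in (7). Comparing derivatives at $s=0$ gives $p_m'(1)\ge m^2/2$.

Finally, a polynomial bounded by one has a Chebyshev expansion $\sum_{j\le n}b_jT_j(2v-1)$ with $|b_j|\le2$. The absolute coefficients of $T_j(2v-1)$ sum to $T_j(3)\le6^j$, and $2\sum_{j\le n}6^j\le8^n$ for $n\ge4$.

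### 3) Proof of Lemma 2

(a) The superlevel sets of $K_{k\beta}$, $1\le k\le n$, are balls. By (5), its second moment is at most $e^{n/3}$ under both reduced laws. Its two expectations therefore differ by at most
$$\int_0^\infty\min(\eta,e^{n/3}t^{-2})\,dt=2e^{n/6}\sqrt\eta.$$
Apply (4) conditionally on $y_0$ or on $y_1+w$. Then sum over the coefficients of $p$, using $8e^{1/6}<10$.

(b) Take $p=p_m^q$ in (a). The first expectation is at least $e^{-h}$. By (7) and (14), the second is at most
$$E(1+\lambda\|y_1+w\|^2)^{-2q}=Ee^{-S\lambda\|y_1+w\|^2}\le E|I+S\lambda A|^{-1}.$$

(c) Let $R=\|g\|^2\sim\mathrm{Gamma}(r,1)$ and $D=g^HAg/R$. These variables are independent, $ED=\operatorname{tr}A/r$, and $ED^2\le2(ED)^2$. By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a centered ball. Hence
$$\eta\ge\Pr\big(r/(1+D)<R\le r\big).$$
On $[r-\sqrt r/2,r]$ the density of $R$ is at least a constant times $r^{-1/2}$. Indeed, its value at $r$ is at least $1/(e\sqrt r)$, and its logarithmic derivative on that interval is at most $r^{-1/2}$. Thus $\eta\gtrsim E\min(1,\sqrt rD)$. The Paley–Zygmund inequality gives $\Pr(D\ge ED/2)\ge1/8$, so $\eta\gtrsim\min(1,\operatorname{tr}A/\sqrt r)$.

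### 4) Upper bound for $h\ge N^{-1/16}$

In this appendix and the next, work on the event that the true pair is admissible. Then $\bar\theta\ge\theta$. It suffices to show that $\theta'-\theta\lesssim\rho$ for every admissible pair, where $\theta'=\log|\Sigma'|$.

Take $P_0=P_{\Sigma,Q}$ and $P_1=P_{\Sigma',Q'}$, so that $\theta'-\theta=\sum_j\log(1+a_j)$. By (9) we may take $\eta=2\kappa N^{-1/4}$. Set $n=\lfloor(\log N)/100\rfloor\asymp L$. Then $10^n\sqrt\eta=O(N^{-1/10})$, whereas $e^{-h}\min(h,1)\ge N^{-1/16}/e$. Lemma 2(b) gives
$$E|I+S\lambda A|^{-1}\ge e^{-h}\big(1-\tfrac12\min(h,1)\big).\tag{15}$$

*A trace bound.* Choose $q=1$ and $m=\lfloor n/2\rfloor$, and write $\tau=\operatorname{tr}A$. By Jensen's inequality, the left side of (15) is at most
$$\int_0^\infty\frac{s}{1+s\lambda\tau}e^{-s}ds\le\frac1{1+\lambda\tau}.$$
Hence $\lambda\tau\le e^h-1+e^h\min(h,1)\le3(e^h-1)$. Every reduction therefore satisfies
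$$\operatorname{tr}A\lesssim(e^h-1)\frac{\sqrt{L+r}}{L^{3/2}}.\tag{16}$$
For $h\le1$, selecting all the positive $a_j$ finishes the proof.

*A determinant bound for $h>1$.* Choose $q=\lceil h\rceil$ and $m=\lfloor n/(2q)\rfloor$, which is at least $2$ for small $c_0$. We have
$$\Pr(S\le q/8)\le\frac{(q/8)^{2q}}{(2q)!}\le(e/16)^{2q}\le e^{-h}/4.$$
So (15) implies $|I+(q\lambda/8)A|\le4e^h$. For an absolute $c_1>0$, every reduction thus satisfies
$$|I+\mu_rA|\le4e^h,\qquad\mu_r=\frac{c_1L^{3/2}}{h\sqrt{L+r}}.\tag{17}$$

Selecting all the positive $a_j$ gives $\sum_{a_j>0}\log(1+\mu_Ma_j)\le3h$. The positive $a_j$ with $\mu_Ma_j\le1$ therefore have sum at most
$$\frac{5h}{\mu_M}\lesssim\frac{h^2}L+\frac{h^2\sqrt M}{L^{3/2}}.$$
This is $O(\rho)$, because for $0<h\le L$ concavity gives
$$\log\Big(1+\frac{e^h-1}L\Big)\ge\frac hL\log\Big(1+\frac{e^h-1}h\Big)\ge\frac{h^2}{2L}.\tag{18}$$

The remaining positive $a_j$ number $r\le5h\le L$. If there are any, reduce to these alone. Then (16) gives $\operatorname{tr}A\lesssim e^h/L$, and $\mu_r\ge c_1L/(\sqrt2h)\ge1$ for small $c_0$. Expanding the determinant in elementary symmetric functions and using (17),
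$$|I+A|\le1+\operatorname{tr}A+\mu_r^{-2}|I+\mu_rA|\le1+\frac{Ce^h}L+\frac{Ch^2e^h}{L^2}\le\Big(1+\frac{C'e^h}L\Big)^2.$$
The last step uses $h^2\le e^h$. Hence $\log|I+A|\lesssim\rho$ as well.

### 5) Upper bound for $h<N^{-1/16}$

*Localization.* Put $\eta=h+M/\sqrt N\le2N^{-1/16}$. The true law is within total variation $h$ of $\mathcal{CN}(c,\Sigma)$, where $c$ is a heaviest atom of $Q$. By (9) and the choice of pilot, this Gaussian, the pilot and $P_{\Sigma',Q'}$ are within $d$-distance $O(\eta)$ of one another.

After whitening by $\tilde\Sigma$, write $\Sigma=I+A_0$ and $\Sigma'=I+A_1$. Apply Lemma 2(c) to the two Gaussians in both orders, first with one eigenvalue and then with all the positive ones. This gives
$$\|A_0\|\lesssim\eta,\qquad\|A_0\|_1\lesssim\sqrt M\eta.$$
Since $\log|I+A_0|\ge\operatorname{tr}A_0-\operatorname{tr}A_0^2$, it follows that
$$\theta'-\theta\le\operatorname{tr}(A_1-A_0)+C\sqrt M\eta^2.\tag{19}$$
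We may assume $\theta'\ge\theta$, so that $\operatorname{tr}A_1\ge-C\sqrt M\eta$. Lemma 2(c), applied to the pilot and the candidate, bounds the sum of the positive eigenvalues of $A_1$ by $C\sqrt M\eta$. Hence $\|A_1\|_1\lesssim\sqrt M\eta$.

*Small perturbation analysis.* Set
$$n=4+\lfloor L/200\rfloor,\qquad\beta=\beta(n,M),\qquad\omega=n\beta\max_j\|A_j\|_1\lesssim\sqrt n\,\eta.$$
Since $L\le\log(e+N)$, we have $n8^n\omega\to0$ uniformly.

Let $A\in\{A_0,A_1\}$, $z\sim\mathcal{CN}(y,I+A)$ and $v=e^{-\beta\|y\|^2}$. For $\zeta=k\beta$ with $1\le k\le n$, the determinant factor in (4) is $1-k\beta\operatorname{tr}A+O(\omega^2)$. The exponential factor is $v^{k(1+\xi)}$ with $|\xi|\le2\omega\le1/2$. Because $se^{-s/2}\le1-e^{-s}$, it differs from $v^k$ by at most $2\omega(1-v^k)\le2k\omega(1-v)$. Therefore
$$EK_{k\beta}(z)=v^k-k\beta\operatorname{tr}A+O\big(\omega^2+n\omega(1-v)\big).$$

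Write $p=p_{\lfloor n/2\rfloor}=\sum_{k\ge1}b_kv^k$ and $F=\sum_kb_kK_{k\beta}$. By (7),
$$J:=\beta p'(1)\gtrsim L^{3/2}/\sqrt{L+M}.$$
Summing the preceding expansion gives, for large $N$,
$$|EF(z)-p(v)+J\operatorname{tr}A|\le(1-v)+C8^n\omega^2.$$
Now $p(v)+(1-v)\le1$. Also $p(v)-(1-v)\ge-1$, and this expression equals $1$ at $y=0$. Under the true model, the shift of a pair difference is zero with probability $\mathrm{Col}(Q)\ge1-h$. Averaging over the shifts yields
$$EF\ge1-2h-J\operatorname{tr}A_0-C8^n\omega^2,\qquad E'F\le1-J\operatorname{tr}A_1+C8^n\omega^2.$$

*Conclusion.* By (5), each kernel has second moment at most $2e^{n/3}$ under both models. Both obey (10), so $|EF-E'F|\lesssim8^n2^ne^{n/6}/\sqrt N\le20^n/\sqrt N$. The assumption $N\ge M^4$ gives $\eta^2\le2h^2+2N^{-1/2}$, and hence
$$J\operatorname{tr}(A_1-A_0)\lesssim h+20^n(h^2+N^{-1/2}).$$
Here $20^n\lesssim e^{L/64}$. Moreover $he^{L/64}\lesssim1$, and $e^{L/64}N^{-1/2}\le e^{L/2}N^{-1/2}\lesssim h+N^{-1/2}$. The right side is thus $O(h+N^{-1/2})$. Since $h\lesssim L^{-3/2}$ in this range, (19) gives
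$$\theta'-\theta\lesssim\sqrt{M/N}+h\sqrt{L+M}/L^{3/2}\lesssim\rho.$$

We have shown in both ranges that $0\le\bar\theta-\theta\lesssim\rho$ with probability at least $1-\alpha/2$. Passing to $\hat\theta$ adds at most $\kappa'\sqrt{M/N}$ to the error. In nominal conditions, the case $h=0$ and (13) show that $|\bar\theta-\hat\theta_S|\le C\sqrt{M/N}$ with probability at least $1-\alpha$. Taking $\kappa'=C$ gives the last assertion of Theorem 1.

### 6) Lower bound: impact of the dimension

We use Le Cam's two-point argument. If two pairs obey (1) and their $N$-sample laws have total variation distance below $1/2$, then $\mathcal R$ is at least half the difference of their log-determinants.

For the first term of (12), compare $\mathcal{CN}(0,(1-a)I)$ with $\mathcal{CN}(0,I)$, where $a=1/(2\sqrt{NM})$. The $N$-sample Kullback–Leibler divergence is at most $NMa^2=1/4$. Pinsker's inequality gives $\mathcal R\gtrsim\sqrt{M/N}$.

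Now let $h>0$. For a large absolute integer $C_0$, put
$$n=\lceil L+h\rceil+C_0\asymp L,\qquad B=\sqrt{n(n+M)}/8,\qquad a=\frac{XB}{4n^2M}.$$
Take $X=h$ if $h\le1$, and $X=h^2/8$ if $h>1$ and $M\ge n$. The remaining case is covered in Appendix VI-7. In both cases considered here,
$$a^2\frac{M+n}n=\frac{X^2(n+M)^2}{1024\,n^4M^2}\le\frac{\min(h,1)^2}{256}.\tag{20}$$

*Moment matching.* Write $(M)_k=M(M+1)\cdots(M+k-1)$. On polynomials of degree at most $n$, define a linear functional by $\Lambda(1)=0$ and $\Lambda(u^k)=(-a)^k(M)_k$ for $k\ge1$.

V. Markov's inequality [12] states that a polynomial of degree at most $n$, bounded by one on $[-1,1]$, has $k$th derivative bounded there by $T_n^{(k)}(1)\le n^{2k}/(2k-1)!!$. Thus, if such a polynomial is bounded by one on $[0,B]$, its $k$th coefficient has absolute value at most $(4n^2/B)^k/(2k)!$. For the supremum norm on $[0,B]$ we obtain
$$\|\Lambda\|\le\sum_{k=1}^n\frac{X^k(M)_k}{M^k(2k)!}\le e^{h/2}-1.$$
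For $h\le1$, the last step uses $(M)_k\le M^kk!$ and $(2k)!\ge2^k(k!)^2$. For $M\ge n$, it uses $(M)_k\le(2M)^k$, which bounds the sum by $\cosh\sqrt{2X}-1$.

By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented by a signed measure $\nu=\nu_+-\nu_-$ on $[0,B]$ of the same norm. Its two parts have equal mass $s$, with $2s\le e^{h/2}-1$. Let $\nu_\pm^\circ$ be their rotation-invariant lifts to $\mathbb C^M$ under $u=\|y\|^2$. Let $\varphi_\sigma$ denote the law $\mathcal{CN}(0,\sigma I)$ or its density. Define
$$\Sigma_1=I,\quad Q_1=\frac{\delta_0+\nu_+^\circ}{1+s};\qquad\Sigma_0=(1-a)I,\quad Q_0=\frac{\delta_0+\varphi_a*\nu_-^\circ}{1+s}.$$
Both collision probabilities are at least $(1+s)^{-2}\ge e^{-h}$. The data densities satisfy
$$f_1\ge\frac{\varphi_1}{1+s},\qquad f_1-f_0=\frac{\varphi_1+\varphi_1*\nu^\circ-\varphi_{1-a}}{1+s}.$$

*Distance between the laws.* Let $\ell_k(x)$ be the Laguerre polynomial of degree $k$ and parameter $M-1$, evaluated at $\|x\|^2$. These functions are orthogonal under $\varphi_1$, with squared norms $(M)_k/k!$. The two classical generating functions read
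$$\frac{\varphi_{1-a}}{\varphi_1}=\sum_ka^k\ell_k,\qquad\frac{\varphi_1*\delta_u^\circ}{\varphi_1}=e^{-u}\sum_j\frac{(u\|x\|^2)^j}{j!(M)_j}=\sum_k\frac{(-u)^k}{(M)_k}\ell_k.$$
All terms of degree at most $n$ cancel in $(f_1-f_0)/\varphi_1$. Therefore
$$\chi^2(f_0\|f_1)\le2\sum_{k>n}\Big[\frac{(2s)^2B^{2k}}{k!(M)_k}+\frac{a^{2k}(M)_k}{k!}\Big].$$
We have $k!\ge(k/e)^k$ and $(M)_k\ge((M+k)/2e)^k$, so the first summand is at most $(2s)^2e^{-k}$. Also $(M)_k/k!\le(e(M+k)/k)^k$, so by (20) the second is at most $\min(h,1)^2e^{-k}$. Hence
$$N\chi^2(f_0\|f_1)\lesssim Nh^2e^{h-n}\le e^{-C_0},$$
with an absolute implied constant. For large $C_0$, the $N$-sample total variation distance is below $1/2$. Thus
$$\mathcal R\gtrsim Ma\asymp X\sqrt{L+M}/L^{3/2}.\tag{21}$$
This completes the lower bound for $h\le1$. For $h>1$ and $M\ge n$, it gives the third term of (12).

### 7) Lower bound: impact of the entropy

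Let $h>1$. If $M<n$, the third term of (12) is $O(h^2/L)$, which by (18) is dominated by the second. So only the second term remains. For $h<6$ it follows from (21) at $h=1$. Assume therefore that $h\ge6$.

We need a Fourier bound. Suppose the characteristic functions of two densities $f_0,f_1$ on $\mathbb R$ differ by a Lipschitz function $\Delta$ that vanishes on $[-T,T]$, with $T\ge1$. Suppose also that $|\Delta|+|\Delta'|\le D(1+|t|)e^{-t^2/4}$ almost everywhere. Plancherel's theorem gives
$$\int(1+x^2)(f_0-f_1)^2dx=\frac1{2\pi}\int(|\Delta|^2+|\Delta'|^2)\,dt\lesssim D^2Te^{-T^2/2}.\tag{22}$$

For $a\ge0$, the function $(1-|t|/T)_+e^{-at^2/4}$ is a product of characteristic functions, so its Fourier transform is nonnegative. Its restriction to $[-T,T]$ therefore has a continuous $2T$-periodic extension $\Psi_a$ with nonnegative Fourier coefficients summing to one. Thus $\Psi_a$ is the characteristic function of a law on $(\pi/T)\mathbb Z$. By Parseval's identity, that law has collision probability
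$$\frac1{2T}\int_{-T}^T\Psi_a^2\,dt\ge\frac1{10\sqrt{1+aT^2}}.$$
The inequality follows by restricting to $|t|\le T/(2\sqrt{1+aT^2})$.

Set $T^2=8\log N$ and $aT^2=e^h/100-1$. Contaminate only the first complex coordinate, using independent real and imaginary parts.

- In model 0, each part has characteristic function $\Psi_a$, and $\Sigma_0=I$.
- In model 1, each part has characteristic function $\Psi_0$, and $\Sigma_1=\operatorname{diag}(1+a,1,\dots,1)$.

Both models obey (1). In each of the two affected real coordinates,
$$\Delta(t)=e^{-t^2/4}\big(\Psi_a(t)-e^{-at^2/4}\Psi_0(t)\big).$$
So (22) applies with $D^2\lesssim1+a\lesssim N$. By the Cauchy–Schwarz inequality, the one-sample total variation distance is $O(\sqrt T N^{-3/2})=o(1/N)$. Therefore
$$\mathcal R\ge\tfrac12\log(1+a)\gtrsim\log(1+e^h/L).$$
Theorem 1 is proved. ∎

### 8) Upper bound in Theorem 2

Let $\theta^*$ be the supremum of $\log|\Sigma'|$ over all pairs with $d(P_{\Sigma',Q'},\hat P)\le N^{-1/2}\log^2N$, set to zero if not finite. By (8), the true pair qualifies with probability tending to one, uniformly. Work on that event, where $\theta^*\ge\theta$.

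Reduce the true pair and any qualifying pair, selecting all the positive $a_j$. If there are none, then $\theta'\le\theta$. Otherwise $\theta'-\theta\le\tau=\operatorname{tr}A$.

*Test function.* Fix $\gamma\in(0,1/2)$ and set
$$T^2=2(1-\gamma)\log N,\qquad\psi(s)=\cos((1-\gamma)s)\Big(\frac{\sin(\gamma s/4)}{\gamma s/4}\Big)^4.$$
This choice is suggested by $\cos\|y\|$, which is extremal in Bernstein's inequality for the Laplacian; cf. [13]. Write $\psi(s)=G(s^2)$ with $G$ entire. We have $|\psi(s)|\le C_\gamma e^{|\operatorname{Im}s|}(1+|s|)^{-4}$ on $\mathbb C$. By Cauchy's estimate, a bound of the same form holds for $|G'(s^2)|$.

Identify $\mathbb C^r$ with $\mathbb R^{2r}$, so that $g\sim N(0,I/2)$. On the complexification $\mathbb C^{2r}$ define $f(\xi)=G(T^2\,\xi\cdot\xi)$, with the bilinear dot product. For real $x$ put
$$F(x)=Ef(x+ig).$$
For $\xi=x+ig$ we have $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le\|g\|$ and $|\xi\cdot\xi|\ge\|x\|^2-\|g\|^2$. Hence $F$ is bounded, and by symmetry it is real and radial. If $g'$ is an independent copy of $g$, then $g'+ig$ is circularly symmetric. The mean value property gives
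$$EF(y+g')=f(y)=\psi(T\|y\|).$$

Along a ray $x=te$, $\|e\|=1$, the derivative of $f(x+ig)$ has absolute value at most
$$C_\gamma T^2(t+\|g\|)\,e^{T\|g\|}\big(1+(t^2-\|g\|^2)_+^{1/2}\big)^{-4}.$$
Split the integral over $t$ at $2\|g\|$. The total variation of the radial profile of $F$ is then at most
$$C_\gamma T^2E\big[(1+\|g\|^2)e^{T\|g\|}\big]\le N^{(1-\gamma)/2+o(1)}.$$
Here we used $M=o(\log N)$ and the Gaussian concentration bound $Ee^{t\|g\|}\le e^{t\sqrt M+t^2/4}$. The reduced laws differ by at most $2N^{-1/2}\log^2N$ on balls. Integration by parts now yields
$$|Ef(y_0)-Ef(y_1+w)|\le N^{-\gamma/2+o(1)}=o(h).\tag{23}$$

*The two expectations.* Let $\pi_0\ge e^{-h}$ be the largest atomic mass of $Q$. From $e^{-h}\le\pi_0^2+(1-\pi_0)^2$ we get $2(1-\pi_0)\le e^h-1$. Since $\psi\ge-1$ on $\mathbb R$, it follows that $Ef(y_0)\ge1-h-o(h)$.

Put $b=(1-\gamma)^2/2$. Near zero, $\psi(s)=1-(b+\gamma^2/24)s^2+O(s^4)$. Outside any neighborhood of zero, its supremum on $\mathbb R$ is below one. For a sufficiently large $\lambda=\lambda(\gamma)$ we therefore have
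$$\psi(s)\le1-(b/\lambda)(1-e^{-\lambda s^2})\qquad(s\in\mathbb R).$$
By (14),
$$Ef(y_1+w)\le1-\frac{bT^2\tau}{1+\lambda T^2\tau}.$$
Together with (23) and $h\to0$, this gives $\tau\le(1+o(1))h/((1-\gamma)^3\log N)$. Since $\gamma$ is arbitrary,
$$0\le\theta^*-\theta\le(1+o(1))h/\log N.$$
Thus $\theta^*-h/(2\log N)$ has the required error.

*Efficiency.* Let $P_S=\mathcal{CN}(\bar x,\hat\Sigma_S)$, where $\bar x$ is the sample mean. Modify the estimator by returning $\hat\theta_S$ whenever $d(P_S,\hat P)\le N^{-1/4}$. In nominal conditions this occurs with probability tending to one, because the distance is $O_P(M/\sqrt N)$ by (8) and Pinsker's inequality.

It remains to check that the modification is harmless under contamination. When it is applied, $d(P_{\Sigma,Q},P_S)\le2N^{-1/4}$. Lemma 2(c) gives $\theta-\hat\theta_S\lesssim\sqrt MN^{-1/4}$.

For the other direction, reduce $(P_{\Sigma,Q},P_S)$ with all positive $a_j$. Now $y_1$ is deterministic. With $\beta=\beta(4,r)$, let
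$$Y=\beta\|y_1+w\|^2,\qquad u=\min(EY,1),\qquad Z=1-e^{-\beta\|y_0\|^2}.$$
Since $EY^2\le2(EY)^2$, we have $E(1-e^{-Y})\gtrsim u$ and $E(1-e^{-Y})^2\le2u^2$. Also $\Pr(Z\ne0)\le h$, so $EZ\le\sqrt{h\,EZ^2}$. Apply Lemma 2(a) to $1-v$ and $(1-v)^2$ to obtain
$$u\lesssim\sqrt h\,u+N^{-1/16}.$$
Hence $u\lesssim N^{-1/16}$. As $EY\ge\beta\operatorname{tr}A$, we conclude that $\hat\theta_S-\theta\lesssim\sqrt MN^{-1/16}$. Both errors are $o(h/\log N)$.

### 9) Lower bound in Theorem 2

Fix $\gamma>0$, and put $T^2=2(1+\gamma)\log N$ and $a=4T^{-2}\log(1+h/2)$. Let $\nu$ be the signed measure on $(\pi/T)\mathbb Z$ whose Fourier transform is $2T$-periodic and equals $e^{at^2/4}-1$ on $[-T,T]$.

The Fourier coefficients of $t^2$ on that interval are $T^2/3$ at $k=0$ and $2T^2(-1)^k/(\pi k)^2$ otherwise. Convolution preserves the sign pattern $(-1)^k$. Expanding the exponential shows that the mass $\nu_k$ at $\pi k/T$ has sign $(-1)^k$, with $|\nu_k|\gtrsim h/(1+k^2)$. Evaluating the transform at $0$ and $T$ gives $\sum\nu_k=0$ and $\sum|\nu_k|=h/2$. So $\nu_+$ and $\nu_-$ each have mass $s=h/4$.

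On $\mathbb R$ define the densities
$$f_1=N\big(0,\tfrac{1+a}2\big)*\frac{\delta_0+\nu_+}{1+s},\qquad f_0=N\big(0,\tfrac12\big)*\frac{\delta_0+N(0,\frac a2)*\nu_-}{1+s}.$$
Their characteristic functions agree on $[-T,T]$, and (22) applies with $D=O(1)$. Keeping only the atom of $\nu_+$ nearest to $x$ shows that $f_1(x)\gtrsim h/(T^2(1+x^2))$. Thus
$$\chi^2(f_0\|f_1)\lesssim h^{-1}T^3e^{-T^2/2}=o(1/N).$$

Use two independent copies of $f_j$ for the first complex coordinate, and independent $\mathcal{CN}(0,1)$ variables for the others. Both contaminations have collision probability at least $(1+s)^{-4}\ge e^{-h}$. The $N$-sample total variation distance tends to zero, while the log-determinants differ by
$$\log(1+a)=(1+o(1))\frac h{(1+\gamma)\log N}.$$
Le Cam's argument, followed by $\gamma\to0$, completes the proof. ∎
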